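# Global exact boundary observability and controllability for conservative solutions of nonautonomous variational wave equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** By solving a semilinear system sidewise in characteristic coordinates, we obtain boundary observability and controllability without any smallness assumption for the 1-D quasilinear wave equation $u_{tt}-c(cu_x)_x=0$ on $[0,L]$ with one clamped end. The speed $c=c(t,x,u)$ is smooth, lies between two positive constants and has bounded first derivatives. The data are arbitrary states of finite energy. The solutions are conservative, and their gradients may blow up. If $\int_0^T\inf c\,dt>2L$, the traces at the other end, together with their energy measures, determine the initial data and bound their energy, and any two states are joined by a conservative solution. If this integral exceeds $4L$ and $1/c$ satisfies a finite-type condition in $u$, any two states are joined by means of an $L^2$ boundary control for which the conservative solution is unique.

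**MR Subject Classification:** 35L70, 93B05, 93B07

## 1. Introduction

We study the 1-D nonautonomous quasilinear wave equation
$$u_{tt}-c(t,x,u)\big(c(t,x,u)u_x\big)_x=0,\qquad 0<t<T,\quad 0<x<L. \tag{1.1}$$
Throughout the paper,
$$c\in C^\infty(\mathbb R^3),\quad c>0,\quad\text{and } c,\ 1/c,\ c_t,\ c_x,\ c_u \text{ are bounded}. \tag{1.2}$$
Subscripts on $c$ denote partial derivatives with respect to its arguments. For $c=c(u)$, (1.1) is the variational wave equation. The speed $c^2=k_1\cos^2u+k_2\sin^2u$ describes director waves in a nematic liquid crystal [15].

One end is clamped:
$$x=L:\quad u=0. \tag{1.3}$$
The initial and final conditions are
$$t=0:\quad (u,u_t)=(u_0,u_1), \tag{1.4}$$
$$t=T:\quad (u,u_t)=(v_0,v_1). \tag{1.5}$$
Both pairs belong to $\mathcal H=\{(w_0,w_1)\in H^1(0,L)\times L^2(0,L): w_0(L)=0\}$. We denote by $E_0$ and $E_T$ the corresponding values of the energy $\int_0^L(u_t^2+c^2u_x^2)\,dx$. At the other end we either observe the solution or prescribe the incoming wave:
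$$x=0:\quad u_t-cu_x=g(t). \tag{1.6}$$

The *global exact observability* problem asks whether measurements at $x=0$ determine and bound initial data of any size, in a time independent of that size. The *global exact controllability* problem asks whether any state can be steered to any other in such a time.

For classical solutions near an equilibrium, both problems are well understood. The method of exchanging $t$ and $x$ goes back to Cirinà [7] and was developed by Li and his collaborators [17]. Wang [19] and Guo and Wang [13] treated nonautonomous quasilinear wave equations. In [13], data that are small in $C^2\times C^1$ are observed from one end when $\int\inf_x c\,dt>2L$, the speed being evaluated at the equilibrium.

Results for large data are known for semilinear equations [21] and for certain linearly degenerate systems [16], and one can also move between distant steady states [12]. None of these involves gradient blow-up. For genuinely nonlinear systems of conservation laws there are results on entropy solutions of small total variation [9, 18], and even there exact controllability can fail [4].

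Smooth solutions of (1.1) do blow up [10]. For the Cauchy problem with $c=c(u)$, Bressan and Zheng [5] continued them as conservative solutions. Holden and Raynaud [14] constructed the corresponding semigroup, and Bressan, Chen and Zhang [3] proved uniqueness. Mixed problems for a related liquid crystal model are studied in [6]. We know of no earlier boundary observability or controllability theorem for these solutions.

Put
$$c_*(t)=\inf\{c(t,x,u): 0\le x\le L,\ u\in\mathbb R\}.$$
For conservative solutions, as defined in Section 3, we prove the following.

1) If $\int_0^Tc_*\,dt>2L$, the traces and energy measures at $x=0$ determine any initial state in $\mathcal H$. An observability inequality holds with a constant independent of the data (Theorem 4.1).

2) Under the same condition, any two states in $\mathcal H$ are joined by a conservative solution (Theorem 5.1).

3) If $\int_0^Tc_*\,dt>4L$ and the finite-type condition (5.4) holds, any two states in $\mathcal H$ are joined by means of a control $g\in L^2(0,T)$. This control determines the solution uniquely, and $\|g\|^2_{L^2}\le C(E_0+E_T)$ (Theorem 5.2). Condition (5.4) holds for every nonconstant analytic $c(u)$ satisfying (1.2).

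For $c=c(u)$ we also obtain exponential stabilization of all data by a boundary damper (Corollary 4.1). If moreover $c'\ge0$, a bounded control brings any state to rest in any time $T>2L/\inf c$ (Theorem 5.3).

Our class of equations is narrower than that of [13], since the speed does not depend on $u_t,u_x$ and the quadratic term is prescribed. Within this class, no smallness is needed and singularities are allowed. Results 1) and 2) combine Li's method with the coordinates of [5]. The main difficulty lies in 3). A singular trajectory may receive energy during a set of times of measure zero, and its incoming wave is not known to determine it. We remove both obstacles by perturbing the trajectory at the clamped end.

Section 2 describes the features of large solutions, and Section 3 develops the theory of conservative solutions that we need. Observability is proved in Section 4 and controllability in Section 5. Section 6 contains remarks. In the statements of the theorems, $C$ depends only on $c$ and $L$. In the proofs it may change from line to line and depend on quantities already fixed.

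## 2. Features of large solutions

Set
$$R=u_t+cu_x,\qquad S=u_t-cu_x,\qquad \gamma=\frac{c_u}{4c},\qquad \nu=\frac{c_t}{2c}.$$
A $C^2$ solution of (1.1) satisfies
$$R_t-cR_x=(R-S)\big(\gamma(R+S)+\nu\big),\qquad S_t+cS_x=(S-R)\big(\gamma(R+S)+\nu\big). \tag{2.1}$$
The quadratic terms cause the blow-up found in [10]. For $c=c(u)$, the scaling $u(\lambda t,\lambda x)$ shows that it can occur before any signal arrives from the boundary. Hence no control can keep all smooth solutions smooth.

Label the left-moving characteristics by $X$ and the right-moving ones by $Y$, both labels increasing with time. Write $t_X=a^2$, $t_Y=b^2$, $p=Ra$, $q=Sb$ and
$$Z=(t,x,u),\qquad \psi=(a,p)^T,\qquad \chi=(b,q)^T.$$
Then
$$Z_X=(a^2,\ ca^2,\ ap),\qquad Z_Y=(b^2,\ -cb^2,\ bq). \tag{2.2}$$
The identity $x_{XY}=x_{YX}$ and (2.1) give
$$\psi_Y=-\rho\chi,\qquad \chi_X=-\rho\psi,\qquad \rho=\gamma(aq+bp)+\nu ab. \tag{2.3}$$
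For $c=c(u)$ this is the system of [5], written in Cartesian rather than polar variables. It shows three features.

1) Blow-up of $R$ or $S$ is just a zero of $a$ or $b$, at which (2.2)–(2.3) is regular.

2) If $a$ vanishes on $x=0$ for a set of labels of positive measure, energy leaves during a null set of times. The functions $u_t(\cdot,0)$ and $u_x(\cdot,0)$ do not record this energy, so it must be measured separately (see Remark 6.2). If the same happens for $b$, the incoming energy is not described by a function $g$.

3) Condition (1.6) makes $x=0$ a free boundary in the $(X,Y)$-plane. Its equation $a^2dX=b^2dY$ degenerates when both waves are large.

## 3. Conservative solutions

A continuous curve in the $(X,Y)$-plane is *rising* if $X$ and $Y$ are nondecreasing along it. It is *falling* if $X$ is nondecreasing and $Y$ is nonincreasing. All regions below are bounded by such curves and meet every horizontal or vertical line in an interval.

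**Definition 3.1.** A *chart* on a compact region is a triple $(Z,\psi,\chi)$ with the following properties:

- $Z$ is Lipschitz;
- $\psi,\chi$ are measurable, and $|\psi|,|\chi|$ lie between positive constants;
- $\psi$ is Lipschitz in $Y$ for a.e. $X$, and $\chi$ is Lipschitz in $X$ for a.e. $Y$;
- (2.2)–(2.3) hold a.e.

On an unbounded region these properties are required locally.

On a rising or falling curve, $\psi$ is defined $dX$-a.e. and $\chi$ is defined $dY$-a.e. By Fubini's theorem, Green's formula applies to forms $f_1(Z,\psi)\,dX+f_2(Z,\chi)\,dY$ with smooth $f_1,f_2$. The function $t$ is nondecreasing along rising curves, and $x$ is nondecreasing along falling curves.

A *relabeling* is an increasing bi-Lipschitz change $X\mapsto X'$, with $\psi'=\pm\psi\,(dX/dX')^{1/2}$ and a measurable sign depending on $X$, together with a similar change of $Y$ and $\chi$. It maps charts to charts.

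By (2.3),
$$p^2dX+q^2dY\quad\text{and}\quad|\psi|^2dX+|\chi|^2dY\quad\text{are closed forms}. \tag{3.1}$$
A direct computation also gives
$$(cp^2)_Y+(cq^2)_X=c_t(bp-aq)^2+cc_x(a^2q^2-b^2p^2). \tag{3.2}$$
Hence, for some $\Lambda\ge0$ depending only on $c$,
$$\pm\Big[(e^{\pm\Lambda t}cp^2)_Y+(e^{\pm\Lambda t}cq^2)_X\Big]\ge0. \tag{3.3}$$
The *energy* of a falling curve $\Sigma$ is $\mathcal E(\Sigma)=\int_\Sigma c\,(p^2dX-q^2dY)\ge0$.

**Definition 3.2.** A *conservative solution* of (1.1), (1.3) is a chart on a closed Jordan region $\Omega\subset\{X\le Y\}$ whose boundary consists of four arcs:

- two falling curves, the *bottom* and the *top*, on which $t=0$ and $t=T$ respectively;
- a rising curve $\Gamma$, the *left side*, on which $x=0$;
- a segment of the diagonal $X=Y$, the *wall*, on which
$$x=L,\qquad u=0,\qquad \chi=(a,-p)^T. \tag{3.4}$$

This is the construction of [5, 14], with all energy reflected at the clamped end. By Section 2, every $C^2$ solution of (1.1), (1.3) is conservative. All uniqueness statements in this paper refer to Definition 3.2.

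**Lemma 3.1.** *For a conservative solution, $u$ is a $\frac12$-Hölder function of $(t,x)\in[0,T]\times[0,L]$. It belongs to $H^1$, satisfies $R=p/a$ and $S=q/b$ a.e., and solves (1.1) in distributions.*

*Proof.* The boundary conditions imply that $(t,x)$ maps $\Omega$ onto the rectangle. Any two points of $\Omega$ are joined in $\Omega$ by a rising or falling curve. Along it,
$$\int a^2|dX|+b^2|dY|\le C(|\Delta t|+|\Delta x|),$$
so the Cauchy–Schwarz inequality gives the Hölder bound.

This also shows that the fibres of $(t,x)$ are connected. By the area formula, almost every fibre is a single point, and $dt\,dx=2ca^2b^2dX\,dY$. Let $\phi(t,x)$ be a test function. Integrating $d(u\phi)\wedge dx$ and $d(u\phi)\wedge dt$ over $\Omega$ identifies $R$ and $S$ with $p/a$ and $q/b$, which are square integrable.

Finally,
$$(cap)_Y+(cbq)_X=cc_x\,ab(aq-bp)-\tfrac12c_u(aq-bp)^2.$$
The right side vanishes a.e. on $\{a=0\}$, because there $0=a_Y=-\gamma b^2p$ a.e. The same holds on $\{b=0\}$. Multiplying by $\phi$, integrating by parts and changing variables gives $\iint\big(u_t\phi_t-cu_x(c\phi)_x\big)\,dx\,dt=0$. ∎

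**Initial and final data.** Let $R_0=u_1+cu_0'$ and $S_0=u_1-cu_0'$. Condition (1.4) means that on the bottom
$$u=u_0(x),\qquad a\ne0,\ \ p/a=R_0(x)\ \ (dX\text{-a.e.}),\qquad b\ne0,\ \ q/b=S_0(x)\ \ (dY\text{-a.e.}).$$
There $dx=2ca^2dX=-2cb^2dY$. So, up to relabeling, (1.4) is equivalent to
$$X=-\int_x^L\frac{1+R_0^2}{2c},\quad Y=\int_x^L\frac{1+S_0^2}{2c},\quad \psi=\frac{(1,R_0)^T}{\sqrt{1+R_0^2}},\quad \chi=\frac{(1,S_0)^T}{\sqrt{1+S_0^2}}. \tag{3.5}$$
The bottom then has energy $E_0$. Condition (1.5) is understood in the same way on the top.

Under (1.4), let $(s_0,s_1)$ be the left end of the bottom. Then $t>0$ at every point of $\Omega\cap\{Y\le s_1\}$ off the bottom. Otherwise $t$, and hence $a$, would vanish in a region adjacent to an arc of the bottom. The symmetric statement holds at the top.

**Boundary data.** On $\Gamma$ we have $dt=2a^2dX=2b^2dY$. Thus $R(t,0)=p/a$ and $S(t,0)=q/b$ are defined for a.e. $t$. They give the traces of $u_t$ and $u_x$, and $u(\cdot,0)\in H^1(0,T)$ has derivative $(R+S)/2$.

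The *energy measures* $\mu_R$ and $\mu_S$ are the images under $t$ of the measures $2p^2dX$ and $2q^2dY$ on $\Gamma$. Their absolutely continuous parts are $R(t,0)^2dt$ and $S(t,0)^2dt$. Their singular parts come from $\{a=0\}$ and $\{b=0\}$.

Condition (1.6) means that $S(\cdot,0)=g$ and $\mu_S=g^2dt$. In particular, it requires $b\ne0$ $dY$-a.e. on $\Gamma$.

In the next lemmas, all prescribed values of $|\psi|$ and $|\chi|$ lie between positive constants.

**Lemma 3.2 (Sidewise problem).** *Prescribe $\psi$ and $\chi$ on a rising curve, and $Z$ at one of its points. There is a unique chart with these data on the rectangle spanned by the curve. The bounds on $|\psi|,|\chi|$ depend only on $c$, the bounds on the data and the size of the rectangle.*

**Lemma 3.3 (Mixed problem).** *Let $\Sigma$ be a falling curve from $(s_0,s_1)$ to the diagonal. Prescribe on it data consistent with (2.2), with $t$ constant, $x$ running from $0$ to $L$, and $u=0$ at the last point. Let $0<|r|\le1$. In the part of the strip $0\le Y-X\le s_1-s_0$ above $\Sigma$, there is a unique chart with these data which satisfies (3.4) on the diagonal and*
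$$x=0,\qquad\chi=(a,rp)^T \tag{3.6}$$
*on the other side. If $r=-1$, the same holds in the whole strip.*

*Proof of Lemmas 3.2 and 3.3.* In Lemma 3.2, first find $Z$ on the curve by integrating (2.2). As in [14], regard $Z_X$ and $Z_Y$ as further unknowns. They are given by (2.2) wherever $\psi$, respectively $\chi$, is prescribed or reflected, and they satisfy
$$t_{XY}=-2\rho ab,\qquad u_{XY}=-\rho(aq+bp),\qquad x_{XY}=\tfrac12c_uab(aq-bp)-cc_xa^2b^2.$$
With (2.3), this is a semilinear system whose characteristics are horizontal and vertical. The contraction principle solves it in successive layers, whose width depends only on the sup norm of the unknowns. The layers are bounded by level lines of $X-Y$ in Lemma 3.2 and of $X+Y$ in Lemma 3.3.

The relations (2.2) propagate. For $t$ and $u$ this is immediate from (2.3). For $e_1=x_X-ca^2$ and $e_2=x_Y+cb^2$ we find
$$(e_1)_Y=-c_xa^2e_2,\qquad (e_2)_X=c_xb^2e_1$$
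with zero data, so both vanish. Consequently $x$ is constant on the reflecting sides and $u$ is constant on the wall.

It remains to find a priori bounds. We have
$$|\psi_Y|\le C|\chi|^2|\psi|,\qquad|\chi_X|\le C|\psi|^2|\chi|.$$
So upper and lower bounds follow once $\int|\chi|^2dY$ and $\int|\psi|^2dX$ are bounded along characteristics.

In Lemma 3.2, the two segments joining a point to the given curve form a rising path with both ends on that curve. The bound follows from (3.1).

In Lemma 3.3, monotonicity gives $0\le x\le L$. Hence $\int a^2dX$ and $\int b^2dY$ are at most $L\sup c^{-1}$ on each characteristic, and $t$ is bounded on bounded sets. Now integrate (3.3), with weight $e^{-\Lambda t}$, over the part of the domain below and to the left of a given point. The wall contributes nothing, and the other side contributes with the favourable sign because $|r|\le1$. This bounds $\int p^2dX$ and $\int q^2dY$. For $r=-1$, the weight $e^{\Lambda t}$ gives the same bounds below $\Sigma$. ∎

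Uniqueness in these problems comes from Gronwall's inequality and is local. Two charts with the same data agree on any common subregion within which the characteristics can be followed back to the data.

Let $I$ be a compact interval and $\Delta(I)=\{(X,Y)\in I^2:X\le Y\}$. Given $\psi_0=(a_0,p_0)^T$ on $I$, prescribe on the diagonal
$$\psi=\psi_0,\qquad\chi=\chi_0:=(a_0,-p_0)^T,\qquad x=L,\qquad u=0,$$
and fix $t$ at one point. We call the chart on $\Delta(I)$ given by Lemma 3.2 the chart *generated* by $\psi_0$. By (3.1), along every rising curve in $\Delta(I)$,
$$\int p^2dX+q^2dY\le2\int_Ip_0^2. \tag{3.7}$$

With $H=\begin{pmatrix}\nu&\gamma\\ \gamma&0\end{pmatrix}$, define matrices $M,N$ by
$$M_Y=-\chi\chi^THM,\qquad N_X=-\psi\psi^THN,\qquad M=N=\mathrm{Id}\ \text{ on the diagonal}.$$
Then $\psi=M\psi_0(X)$ and $\chi=N\chi_0(Y)$. The next lemma shows that $W=(Z,M,N)$ is controlled by the primitive of $\psi_0\psi_0^T$. A different Lipschitz estimate, for the Cauchy problem, is proved in [2].

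**Lemma 3.4 (Weak stability).** *Let $|\psi_0|,|\tilde\psi_0|\le K$, and normalize $t$ in the same way in the two generated charts. Then $W$, $M^{-1}$ and $N^{-1}$ are bounded and Lipschitz, and*
$$\|W-\tilde W\|_{L^\infty}\le C\sup_{s,s'\in I}\Big|\int_s^{s'}\big(\psi_0\psi_0^T-\tilde\psi_0\tilde\psi_0^T\big)\Big|. \tag{3.8}$$
*The constants depend only on $c$, $L$, $K$, $I$ and the normalization.*

*Proof.* The coefficient of the linear equation for $M$ is bounded, and it is Lipschitz in the parameter $X$. So $M^{\pm1}$ is bounded and Lipschitz in both variables. The same holds for $N^{\pm1}$.

Let $G$ be the primitive of $\psi_0\psi_0^T$ that vanishes at the normalization point. The equations have the form
$$(Z,M)_Y=\Phi_1(W)\,G'(Y),\qquad N_X=\Phi_2(W)\,G'(X),$$
where $\Phi_1(W),\Phi_2(W)$ are linear maps depending smoothly on $W$. On the diagonal, $|W-\tilde W|\le C\|G-\tilde G\|_\infty$.

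Integrate from the diagonal and subtract. Since $W$ is Lipschitz, integration by parts bounds the terms $\int\Phi_i(W)\,d(G-\tilde G)$ by $C\|G-\tilde G\|_\infty$. The other terms are bounded by $C\int|W-\tilde W|$. Gronwall's inequality in $Y-X$ gives (3.8). ∎

## 4. Global exact boundary observability

The observed values are
$$u(\cdot,0),\qquad u_x(\cdot,0),\qquad \mu_R,\qquad\mu_S\qquad\text{on }[0,T]. \tag{4.1}$$
No boundary condition is imposed at $x=0$. If one is known, part of (4.1) is redundant. For a $C^2$ solution, the first two entries determine the other two.

**Theorem 4.1 (One-side observation).** *Suppose that (1.2) holds and*
$$\int_0^Tc_*(t)\,dt>2L. \tag{4.2}$$
*For conservative solutions of (1.1), (1.3), (1.4), the observed values (4.1) determine $(u_0,u_1)\in\mathcal H$ uniquely. Moreover,*
$$\|(u_0,u_1)\|^2_{H^1\times L^2}\le C\,(\mu_R+\mu_S)([0,T]). \tag{4.3}$$

*Proof.* Along characteristics, $|dx|\ge c_*|dt|$. Start from the left end of the bottom and follow the horizontal segment $\Sigma_0$ to the wall. Then follow the vertical segment back to $\Gamma$. By (4.2), neither segment reaches the top. By (3.1),
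$$\int_{\Sigma_0}p^2dX\le\int_\Gamma p^2dX+q^2dY=\tfrac12(\mu_R+\mu_S)([0,T]).$$
Integrating (3.3) with weight $e^{\Lambda t}$ between the bottom and $\Sigma_0$ gives $E_0\le C\mathcal E(\Sigma_0)$. Since $u_0(L)=0$, this proves (4.3).

Now take two solutions with the same observed values. Choose $T'<T$ which satisfies (4.2) and is not an atom of $\mu_R+\mu_S$.

*The left sides.* Relabel $X$ and $Y$ independently, so that each left side starts at the origin and $|\psi|=|\chi|=1$ on it. The walls become strictly increasing curves on which
$$|\psi|^2dX=|\chi|^2dY. \tag{4.4}$$
On the left side, $t$ as a function of $X$ is the generalized inverse of $t\mapsto\frac12(t+\mu_R([0,t]))$. This determines $a^2=\frac12\,dt/dX$, $p^2=1-a^2$ and $ap=R(t,0)a^2$, the last being zero where $a=0$. So $\psi$ is determined up to sign, and so is $\chi$. Choose the signs so that these data agree for the two solutions.

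Up to time $T'$, the two left sides can differ only inside rectangles that correspond to common atoms of $\mu_R$ and $\mu_S$. On such a rectangle, the chart of Lemma 3.2 has constant $t$. Hence $a=b=\rho=0$ there, and this chart takes the same data on both curves. Therefore both solutions agree with one chart on the rectangle $Q$ spanned by the left sides up to time $T'$, wherever they are defined in $Q$.

*The walls.* Define $t_1<t_2$ by $\int_0^{t_1}c_*=L=\int_{t_2}^{T'}c_*$. Each wall enters $Q$ through $Y=0$ at a time at most $t_1$, and it stays in $Q$ while $t<t_2$.

Choose a value in $(t_1,t_2)$ that $t$ takes at only one point $P$ of the first wall. Let $\tilde P$ be a point of the second wall with the same time. If two points of $Q$ have equal $x$ and different $t$, both coordinates are larger at the later point. Indeed, on a falling path between them $x$ would be constant, and then so would $t$. Comparing $\tilde P$ with points of the first wall just before and just after $P$, we get $\tilde P=P$.

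Between the walls $x=L$, so $a=b=\rho=0$ a.e. there. Thus $|\psi|$ is the same function of $X$ on both walls, and $|\chi|$ is the same function of $Y$. Integrating (4.4) from $P$ shows that the walls coincide down to $Y=0$.

*The initial data.* The two solutions now agree on the whole segment $\Sigma_0\subset\{Y=0\}$. Relabel $Y<0$ so that both walls have slope one and satisfy (3.4) there. Solve downwards from $\Sigma_0$, with reflection at the wall. By local uniqueness, the charts agree on the common part of their domains in $\{Y\le0\}$. In this half-plane each solution has $t=0$ exactly on its bottom. So the bottoms coincide, and so do the initial data. ∎

Condition (3.6) says that $S=rR$ at $x=0$. For $|r|<1$ it is the damping condition $cu_x=\frac{1-r}{1+r}u_t$. The following is a large-data counterpart, for (1.1), of the small-data stabilization theorem of Greenberg and Li [11].

**Corollary 4.1.** *Let $c=c(u)$ satisfy (1.2), and let $0<|r|<1$. For every state in $\mathcal H$, the solution given by (3.5) and Lemma 3.3 satisfies*
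$$\int_0^L(u_t^2+c^2u_x^2)\,dx\le\Big(1-\frac{\inf c}{\sup c}\cdot\frac{1-r^2}{1+r^2}\Big)^jE_0$$
*for each integer $j\ge0$ and a.e. $t>(2j+1)L/\inf c$.*

*Proof.* Let $\Sigma_j$ be the cross-section $Y=s_1+j(s_1-s_0)$ of the strip. Let $\Gamma_j$ be the part of the left side between $\Sigma_j$ and $\Sigma_{j+1}$. The right side of (3.2) vanishes, so $\mathcal E(\Sigma_0)=E_0$ and
$$\mathcal E(\Sigma_j)-\mathcal E(\Sigma_{j+1})=(1-r^2)\int_{\Gamma_j}cp^2dX.$$
By (3.1), $\int_{\Sigma_j}p^2dX\le(1+r^2)\int_{\Gamma_j}p^2dX$. These two relations give the stated bound for $\mathcal E(\Sigma_j)$. Finally, $t\le(2j+1)L/\inf c$ on $\Sigma_j$, and later cross-sections have no larger energy. ∎

## 5. Global exact boundary controllability

**Theorem 5.1 (Connecting trajectories).** *Suppose that (1.2) and (4.2) hold. For any two states in $\mathcal H$, there is a conservative solution of (1.1), (1.3)–(1.5) with*
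$$(\mu_R+\mu_S)([0,T])\le C(E_0+E_T). \tag{5.1}$$
*In particular, its Dirichlet trace $u(\cdot,0)$ belongs to $H^1(0,T)$.*

*Proof.* Apply Lemma 3.3 with $r=-1$ to the data (3.5), and restrict the chart to $\Delta([s_0,s_1])$. This restriction is generated by its values $\psi_0$ on the diagonal. By (3.1), $2\int p_0^2$ equals the integral of $p^2dX+q^2dY$ over the other two sides of the triangle. By (3.3), this is at most $CE_0$. The time $t'=t(s_1,s_1)$ satisfies $\int_0^{t'}c_*\le L$.

In the same way, the final data give a function $\psi_0$ on an interval $[s_2,s_3]$, with $\int p_0^2\le CE_T$. The time $t''=t(s_2,s_2)$ satisfies $\int_{t''}^Tc_*\le L$. By (4.2), $t'<t''$.

Translate the second interval so that $2(s_2-s_1)=t''-t'$. On $[s_1,s_2]$ take any $\psi_0$, with $|\psi_0|$ between positive constants, such that
$$\int_{s_1}^{s_2}a_0^2=s_2-s_1. \tag{5.2}$$
Consider the chart generated on $\Delta([s_0,s_3])$, normalized by $t(s_1,s_1)=t'$. By (5.2), $t(s_2,s_2)=t''$. So this chart extends the two charts already found.

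On the rectangle $[s_0,s_2]\times[s_1,s_3]$, the chart of Lemma 3.2 has $x\le0$ on the left and upper sides and $x\ge0$ on the other two. Also, $x$ is nondecreasing in $X$ and nonincreasing in $Y$. Hence the upper-left boundary of $\{x\ge0\}$ is a rising curve $\Gamma$ from $(s_0,s_1)$ to $(s_2,s_3)$, on which $x=0$.

The curve $\Gamma$, the two data curves and the diagonal bound the required solution. Taking $\psi_0=(1,0)^T$ on $[s_1,s_2]$, we obtain (5.1) from (3.7). ∎

To turn a trajectory into a control, we need a uniqueness criterion for the free boundary problem of Section 2.

**Lemma 5.1.** *Let a conservative solution satisfy (1.4) and (1.6). Suppose that every point $(X_0,Y_0)\in\Gamma$ with $t<T$ has a neighbourhood in $\Omega\cap\{X\ge X_0,\ Y\ge Y_0\}$ on which either $|a|$ or $|b|$ has a positive essential lower bound. Then every conservative solution of (1.1), (1.3), (1.4), (1.6) gives the same function $u(t,x)$.*

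*Proof.* Mark a second solution by tildes. On both left sides, $|\chi|^2dY=\frac12(1+g^2)\,dt$ and $q/b=g$. In view of this and (3.5), we may relabel the second solution, using the same map for $X$ and $Y$, so that:

- the bottoms and their data coincide;
- $\chi|_\Gamma$ and $\tilde\chi|_{\tilde\Gamma}$ are the same function of $Y$.

By local uniqueness, it suffices to show that $\Gamma=\tilde\Gamma$ for $t<T$.

Suppose that the curves agree up to a point with $t<T$, and translate this point to the origin. The charts then agree on their common domain in $\{Y\le0\}$. Work in the triangle
$$\Theta=\{X,Y\ge0,\ X+Y\le\delta\}$$
with $\delta$ small. Parametrize the two curves by $s=X+Y$, and put
$$d(s)=|X(s)-\tilde X(s)|=|Y(s)-\tilde Y(s)|,\qquad D=\int_0^\delta d(s)\,ds.$$
Thus $D$ is the area between the curves in $\Theta$. Write them also as graphs $X=\xi(Y)$, $X=\tilde\xi(Y)$, and as graphs $Y=\eta(X)$, $Y=\tilde\eta(X)$. These functions are defined off countable sets.

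Let $m$ be the essential supremum of $|\psi-\tilde\psi|+|Z-\tilde Z|$ on $\Theta\cap\Omega\cap\tilde\Omega$. Integrating horizontally from the two left sides gives, on this set,
$$|\chi-\tilde\chi|(X,Y)\le C|\xi(Y)-\tilde\xi(Y)|+C\delta m.$$
Integrating vertically from $Y=0$ then gives $m\le CD+C\delta m$. Hence $m\le CD$.

Define
$$A(X)=\int_0^Xa^2(X',\eta(X'))\,dX',\qquad B(Y)=\int_0^Yb^2(\xi(Y'),Y')\,dY',$$
and define $\tilde A$ in the same way. The function $B$ is common to both solutions. Since $x=0$ on the left sides,
$$A(X(s))=B(Y(s)),\qquad\tilde A(\tilde X(s))=B(\tilde Y(s)).$$
Fix $s$ and suppose, for instance, that $X=X(s)\le\tilde X=\tilde X(s)$. Then
$$\big[\tilde A(\tilde X)-\tilde A(X)\big]+\big[B(Y)-B(\tilde Y)\big]=A(X)-\tilde A(X)\le C\int_0^X\big(|\eta-\tilde\eta|+m\big)\le CD. \tag{5.3}$$

Both brackets are nonnegative. If $|b|$ is bounded below, the second bracket is at least $d(s)/C$. If $|a|$ is bounded below, so is $|\tilde a|$ for small $\delta$, because $\tilde a=a$ on $Y=0$. The first bracket is then at least $d(s)/C$. The case $X\ge\tilde X$ is symmetric.

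Thus $d(s)\le CD$, and so $D\le C\delta D$ with $C$ independent of $\delta$. For small $\delta$ this gives $D=0$. The curves therefore cannot separate before time $T$. ∎

Put $n=1/c$. We shall use the finite-type condition
$$\text{for each }(t,u)\in[0,T]\times\mathbb R\text{ there is }j\ge2\text{ with }\partial_u^jn(t,0,u)\ne0. \tag{5.4}$$
It holds if $u\mapsto c(t,0,u)$ is analytic and nonconstant for each $t$, because a bounded nonconstant function is not affine. This covers the liquid crystal speed with positive $k_1\ne k_2$.

**Theorem 5.2 (Global exact controllability).** *Suppose that (1.2) and (5.4) hold, and that*
$$\int_0^Tc_*(t)\,dt>4L. \tag{5.5}$$
*For any $(u_0,u_1),(v_0,v_1)\in\mathcal H$, there is $g\in L^2(0,T)$ with*
$$\|g\|_{L^2(0,T)}^2\le C(E_0+E_T)$$
*such that the mixed problem (1.1), (1.3), (1.4), (1.6) has exactly one conservative solution $u(t,x)$, and this solution satisfies (1.5).*

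*Proof.* If $E_0+E_T=0$, take $g=0$ and apply Lemma 5.1. Otherwise we use the construction of Theorem 5.1 with a different choice of $\psi_0$ on $[s_1,s_2]$. Bars refer to the chart obtained with $\psi_0=(1,0)^T$ on that interval.

*Step 1. Characteristics with labels in $[s_1,s_2]$.* We use fast oscillations, as in the theory of relaxed controls. They change $\psi_0$ by order $\varepsilon$, but change $W$ only by order $\varepsilon^2$.

By Lemma 3.4, the first rows of $\bar M$ and $\bar N$ have length at least $1/K$ for some $K$. Let $(m_1,m_2)$ be such a row and let $\varepsilon\le\frac12$. At most one integer $j\in[-2,2]$ satisfies
$$|m_1+\varepsilon jm_2|<\frac{\varepsilon}{8K}.$$
Indeed, two such integers would give $|m_2|<1/(4K)$ and $|m_1|<1/(2K)$.

For all but countably many $s\in[s_1,s_2]$, the curve $\bar\Gamma$ meets $X=s$ at a single point $P_s$ and meets $Y=s$ at a single point $Q_s$. By the previous paragraph, at least one of the three sets $\{0\}$, $\{\pm1\}$, $\{\pm2\}$ consists of integers $\theta$ satisfying both
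$$|\bar M_{11}+\varepsilon\theta\bar M_{12}|(P_s)\ge\frac{\varepsilon}{8K},\qquad|\bar N_{11}-\varepsilon\theta\bar N_{12}|(Q_s)\ge\frac{\varepsilon}{8K}. \tag{5.6}$$
Let $\{\pm j(s)\}$ be the first such set, and put $\theta(s)=j(s)\operatorname{sgn}\sin(ks)$. For $k$ large, the integral of $\theta$ over every subinterval is at most $\varepsilon$ in absolute value.

Call $\psi_0$ *admissible* if it satisfies (5.2) and
$$|\psi_0-(1,\varepsilon\theta)^T|\le\varepsilon^2\quad\text{on }[s_1,s_2].$$
For admissible $\psi_0$, Lemma 3.4 gives $\|W-\bar W\|_\infty\le C\varepsilon^2$, with $C$ independent of $\varepsilon$.

We claim that for small $\varepsilon$ there is $\kappa>0$ such that, for all admissible $\psi_0$,
$$\text{on }\{|x|\le\varepsilon^2\}:\qquad|a|\ge\kappa\ \text{ for a.e. }X\in[s_1,s_2],\qquad|b|\ge\kappa\ \text{ for a.e. }Y\in[s_1,s_2]. \tag{5.7}$$

To see this, let $|x(X,s)|\le\varepsilon^2$. Then $|\bar x(X,s)|\le C\varepsilon^2$. So the integral of $\bar a^2$ over the horizontal segment between $(X,s)$ and $Q_s$ is at most $C\varepsilon^2$. Let $\hat b$ be the first component of $\bar N(\cdot,s)\chi_0(s)$. The equation for $\bar N$ gives
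$$|\hat b_X|\le C\bar a^2+C|\hat b|.$$
By (5.6) and Gronwall's inequality, $|\hat b(X)|\ge\varepsilon/C-C\varepsilon^2$. Since $b(X,s)=\hat b(X)+O(\varepsilon^2)$, the claim for $b$ follows. The proof for $a$ is the same, along vertical segments.

Fix $\varepsilon$ so small that (5.7) holds and $T\varepsilon^2\le E_0+E_T$. From now on, constants in the proof may depend on $\varepsilon$.

*Step 2. The entry points of the remaining characteristics.* Take $s_1'>s_1$ close to $s_1$, and consider a point with $x=0$. Following its characteristics to the wall, we see that its time $t$ satisfies
$$\int_0^tc_*\le2L+C(s_1'-s_1)\ \text{ if }X\le s_1',\qquad\int_t^Tc_*\le2L\ \text{ if }Y\ge s_2.$$
By (5.5), we can fix $s_1'\in(s_1,s_2)$ so that these two cases exclude each other. We also know that $x(s_0,Y)\le0$ for $Y\ge s_1$. For $s_2\le Y<s_3$ we have $t(s_2,Y)<T$, since this point is off the top. Hence
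$$x(s_1',Y)<0<x(s_2,Y)\qquad(s_2\le Y<s_3). \tag{5.8}$$
By (5.7), $x(\cdot,Y)$ has exactly one zero $\xi\in(s_1',s_2)$, and $x_X\ge\kappa^2\inf c$ near it. We call $(\xi,Y)$ the *entry point*.

Let $\mathcal B$ be a small open ball around $(1,\varepsilon\theta)^T$ in $L^\infty(s_1',s_2)$. Each element of $\mathcal B$ extends to an admissible function: on $[s_1,s_1']$, add a constant to the first component of $(1,\varepsilon\theta)^T$ so that (5.2) holds. The chart on $\Delta([s_1',s_3])$ does not depend on this extension, because $t(s_2,s_2)=t''$.

Fix $Y\in(s_2,s_3)$ at which $\chi_0(Y)$ is defined and nonzero. For $\psi_0\in\mathcal B$, let $F_1$ be the value of $b$ at the entry point. For $j\ge2$, let $F_j$ be the value of $\partial_u^jn(Z)$ there. By Lemma 3.4 and the lower bound on $x_X$, each $F_j$ is locally Lipschitz on $\mathcal B$ for the $L^1$ distance. We claim:

$(*)$ *If $j\ge1$ and $F_j(\psi_0)=0\ne F_{j+1}(\psi_0)$, there are a bounded function $\zeta$ and a constant $C$ such that $|F_j(\psi_0+h\zeta)|\ge|h|/C$ for all small $h$.*

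For small $\ell>0$, put $J=[\xi,\xi+\ell]$ and
$$\zeta(X)=\mathbf 1_J(X)\,M(X,Y)^{-1}\big(0,\ a(X,Y)\big)^T.$$
Write $\delta f$ for the change in a quantity $f$ when $\psi_0$ is replaced by $\psi_0+h\zeta$. The constants in the following estimates are independent of $h$ and $\ell$.

Nothing changes for $X\ge\xi+\ell$, and Lemma 3.4 gives $\delta W=O(|h|\ell)$. On the fixed horizontal line, therefore,
$$\delta a=O(|h|\ell),\qquad\delta p=h\mathbf 1_Ja+O(|h|\ell).$$
Integrating (2.2) from $\xi+\ell$, we obtain, for $|X-\xi|\le\ell$,
$$\delta t,\ \delta x=O(|h|\ell^2),\qquad\delta u=-h\int_X^{\xi+\ell}\mathbf 1_Ja^2+O(|h|\ell^2). \tag{5.9}$$
So $\xi$ and the entry time change by $O(|h|\ell^2)$. The entry value of $u$ changes by at least $\frac12\kappa^2|h|\ell$. For small $\ell$, this proves $(*)$ when $j\ge2$.

Now let $j=1$. Then $z=b/q$ vanishes at $\xi$ and is $O(\ell)$ for $|X-\xi|\le\ell$. Since $-\gamma=\frac14cn_u$, (2.3) gives
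$$z_X=\tfrac14n_u(Z)\,x_X+\gamma p^2z^2-\nu az(a-pz). \tag{5.10}$$
Lemma 3.4 gives $\delta z=O(|h|\ell)$. Inserting this in (5.10) and integrating improves it to $\delta z=O(|h|\ell^2)$.

Let $Z^0$ be the value of $Z$ at the unperturbed entry point, and put $y=z-\frac14n_u(Z^0)\,x$. By (5.9) and (5.10),
$$y_X=O(\ell),\qquad\delta y_X=\tfrac14n_{uu}(Z^0)\,x_X\,\delta u+O(|h|\ell^2).$$
Consequently
$$\delta y(\xi)=\frac h4\,n_{uu}(Z^0)\int_Jca^2\Big(\int_X^{\xi+\ell}a^2\Big)dX+O(|h|\ell^3).$$
The double integral is at least $\frac12\kappa^4\ell^2\inf c$, and $n_{uu}(Z^0)=F_2\ne0$. Passing from $\xi$ to the perturbed entry point changes $y$ only by $O(|h|\ell^3)$. At an entry point $y=z$, and $q$ stays away from zero. Fixing $\ell$ small proves $(*)$ for $j=1$.

*Step 3. Removal of concentrated incoming energy.* We average over perturbations. Transversality was used for smooth data in [1]. Here the data are only measurable, and we argue for each label separately.

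Choose bounded functions $\zeta_1,\zeta_2,\dots$ that are dense in $L^1((s_1',s_2);\mathbb R^2)$. Choose $\varepsilon_i>0$ with $\sum\varepsilon_i\|\zeta_i\|_\infty$ smaller than the radius of $\mathcal B$. Consider
$$\psi_0^\lambda=(1,\varepsilon\theta)^T+\sum_i\lambda_i\varepsilon_i\zeta_i,\qquad\lambda\in[0,1]^{\mathbb N},$$
with the product of Lebesgue measures on the parameter space.

For fixed $Y$, the functions $F_j$ are continuous in $\lambda$. Let $\mathcal N_{ij}$ be the set of zeros of $F_j$ that are isolated among its zeros on the $i$-th coordinate line through them. This set is Borel. Its sections in the $i$-th direction are countable, so it has measure zero.

Suppose that $F_1(\psi_0^\lambda)=0$. By (5.4), $F_j=0\ne F_{j+1}$ at $\psi_0^\lambda$ for some $j\ge1$. Since $F_j$ is Lipschitz for the $L^1$ distance, the conclusion of $(*)$ persists when $\zeta$ is replaced by a sufficiently close $\zeta_i$. Thus $\lambda\in\mathcal N_{ij}$. It follows that $F_1\ne0$ for a.e. $\lambda$.

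The entry point and $N$ are continuous in $(\lambda,Y)$, so $F_1$ is jointly measurable. By Fubini's theorem, we can fix $\lambda$ such that $b\ne0$ at the entry point for a.e. $Y\in(s_2,s_3)$.

Together with (5.7), this gives $b\ne0$ $dY$-a.e. on $\Gamma$. Hence the solution satisfies (1.6) with $g=S(\cdot,0)$. By (3.7),
$$\|g\|_{L^2}^2\le4\int_{s_0}^{s_3}p_0^2\le C(E_0+E_T+T\varepsilon^2)\le C(E_0+E_T),$$
where $C$ depends only on $c$ and $L$.

*Step 4. Uniqueness.* Let $(X_0,Y_0)\in\Gamma$ have time less than $T$, so that $s_1\le Y_0<s_3$. If $Y_0<s_2$, then (5.7) gives the lower bound on $|b|$ required in Lemma 5.1. If $Y_0\ge s_2$, then $X_0\in(s_1',s_2)$ by (5.8), and (5.7) gives the lower bound on $|a|$. So Lemma 5.1 applies, and the proof is complete. ∎

For a monotone speed and the zero target, the shorter time suffices. The sign argument is that of the rarefactive solutions of Zhang and Zheng [20], run backwards in time.

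**Theorem 5.3 (Bounded null control).** *Let $c=c(u)$ satisfy (1.2) and $c'\ge0$, and let $T>2L/\inf c$. For every initial state in $\mathcal H$, there is a control with $0\le g\le CE_0$ such that (1.1), (1.3), (1.4), (1.6) has exactly one conservative solution, and this solution is at rest at time $T$.*

*Proof.* Use the chart of Theorem 5.1 with zero final data. Then $p_0=0$ on $[s_1,s_3]$. For a.e. $Y$ in this interval, $S=q/b$ vanishes at $X=Y$. As long as $b\ne0$, it satisfies
$$-S_X=\gamma(p^2-a^2S^2).$$
Since $\gamma\ge0$, we get $0\le S\le\int_X^Y\gamma p^2\le CE_0$ for $X\le Y$, by (3.7). Hence $|b|$ is bounded below for $Y\ge s_1$. So (1.6) holds with $g=S(\cdot,0)$, and Lemma 5.1 applies. ∎

## 6. Remarks

**Remark 6.1.** The constant $2L$ in (4.2) cannot be lowered, already for constant $c$. For Theorem 5.1 it is also sharp for every $c=c(u)$ with $c(0)=\inf c$. Indeed, let $L/c(0)<T<2L/c(0)$. Start from rest, and take the stationary target given by $c(v_0)v_0'=\varepsilon$, $v_0(L)=0$, $v_1=0$. Local uniqueness forces $R(t,L)=0$ for $t<L/c(0)$, and $R(t,L)=\varepsilon$ for $t>T-\int_0^Ldx/c(v_0)$. For small $\varepsilon\ne0$ these intervals overlap.

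**Remark 6.2.** The singular parts of the measures cannot be omitted from (4.3). Let $c=c(u)$ with $c'(0)\ne0$, and fix a small $\tau>0$. Apply Lemma 3.3 with $r=-1$, at time $\tau$, to a curve made of two pieces: a horizontal segment of length $\varepsilon$ carrying $\psi=(0,1)^T$, followed by a segment of slope $-1$ carrying $\psi=\chi=(1,0)^T$. Extend the resulting function $\psi_0$ on $[s_0,s_1]$ by $(1,0)^T$ on both sides, and take the generated chart.

By (3.7) and the Riccati equations (2.1), $R$ and $S$ are $O(\varepsilon)$ on all characteristics with labels outside $[s_0,s_0+\varepsilon]$. For $t\ge0$, the remaining characteristics move to the left with $1/R\approx\gamma(0)(\tau-t)$, and they all leave at time $\tau$. So the state at $t=0$ is in $\mathcal H$ and has $E_0\ge\varepsilon/C$, whereas
$$\int_0^T(u_t^2+u_x^2)(t,0)\,dt=O(\varepsilon^2).$$

**Remark 6.3.** Theorem 5.1 asserts the existence of a trajectory, not that its Dirichlet trace determines it. Theorems 5.2 and 5.3 prove uniqueness for the controls constructed there, and we make no such claim for an arbitrary $g\in L^2$. Condition (5.5) is used to separate the times at which rough initial waves leave from the times at which rough final waves enter. We do not know whether it can be replaced by (4.2) in Theorem 5.2.

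## References

[1] A. Bressan, G. Chen, Generic regularity of conservative solutions to a nonlinear wave equation, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 34 (2017).

[2] A. Bressan, G. Chen, Lipschitz metrics for a class of nonlinear wave equations, *Arch. Ration. Mech. Anal.* 226 (2017).

[3] A. Bressan, G. Chen, Q. Zhang, Unique conservative solutions to a variational wave equation, *Arch. Ration. Mech. Anal.* 217 (2015).

[4] A. Bressan, G. M. Coclite, On the boundary control of systems of conservation laws, *SIAM J. Control Optim.* 41 (2002).

[5] A. Bressan, Y. Zheng, Conservative solutions to a nonlinear variational wave equation, *Comm. Math. Phys.* 266 (2006); arXiv:math/0502058.

[6] G. Chen, Y. Hu, Q. Zhang, Initial-boundary value problems for Poiseuille flow of nematic liquid crystal via full Ericksen–Leslie model, *SIAM J. Math. Anal.* 56 (2024).

[7] M. Cirinà, Boundary controllability of nonlinear hyperbolic systems, *SIAM J. Control* 7 (1969).

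[8] J.-M. Coron, *Control and Nonlinearity*, American Mathematical Society, 2007.

[9] O. Glass, On the controllability of the 1-D isentropic Euler equation, *J. Eur. Math. Soc.* 9 (2007).

[10] R. T. Glassey, J. K. Hunter, Y. Zheng, Singularities of a variational wave equation, *J. Differential Equations* 129 (1996).

[11] J. M. Greenberg, T. Li, The effect of boundary damping for the quasilinear wave equation, *J. Differential Equations* 52 (1984).

[12] M. Gugat, G. Leugering, Global boundary controllability of the de St. Venant equations between steady states, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 20 (2003).

[13] L. Guo, Z. Wang, Exact boundary observability for nonautonomous quasilinear wave equations, arXiv:0907.1760 (2009).

[14] H. Holden, X. Raynaud, Global semigroup of conservative solutions of the nonlinear variational wave equation, *Arch. Ration. Mech. Anal.* 201 (2011); arXiv:0910.5247.

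[15] J. K. Hunter, R. Saxton, Dynamics of director fields, *SIAM J. Appl. Math.* 51 (1991).

[16] D.-X. Kong, H. Yao, Global exact boundary controllability of a class of quasilinear hyperbolic systems of conservation laws II, *SIAM J. Control Optim.* 44 (2005).

[17] T. Li, *Controllability and Observability for Quasilinear Hyperbolic Systems*, AIMS and Higher Education Press, 2010.

[18] T. Li, L. Yu, One-sided exact boundary null controllability of entropy solutions to a class of hyperbolic systems of conservation laws, *J. Math. Pures Appl.* 107 (2017).

[19] Z. Wang, Exact boundary controllability for non-autonomous quasilinear wave equations, *Math. Methods Appl. Sci.* 30 (2007).

[20] P. Zhang, Y. Zheng, Rarefactive solutions to a nonlinear variational wave equation of liquid crystals, *Comm. Partial Differential Equations* 26 (2001).

[21] E. Zuazua, Exact controllability for semilinear wave equations in one space dimension, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 10 (1993).
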